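\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, geometry}

\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\wt}{wt}

\title{Almost bounded degree suffices:\\
hyperbolicity cones with prescribed facial dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The facial dimension signature of a convex set is the set of dimensions of its nonempty faces. Roshchina and Tun\c{c}el realised every signature by a spectrahedron, and asked for the optimal sizes of realisations by hyperbolicity cones, spectrahedra and spectrahedral shadows. We show that the least degree of hyperbolic polynomials that suffices for all signatures in dimension $n$ is $2\log^* n+O(1)$, where $\log^*$ is the iterated logarithm. The upper bound is attained by compact spectrahedra. The lower bound comes from a new restriction on the faces of arbitrary hyperbolicity cones, and applies to every such cone that has faces of all dimensions. Quartics realise every signature whose proper faces have codimension at least a constant multiple of $\log^2 n$. We also show that the worst-case size of a spectrahedral realisation is of order $n$, and that for every signature the optimal size of a spectrahedral shadow is of order $\sqrt n$.
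\end{abstract}

\vspace{0.5cm}

{\bf MSC:} 90C22, 90C25, 52A20, 14P10

\section{Introduction}

The faces of a feasible region govern what the optimal sets of linear objectives can look like, so it is natural to ask how far a simple algebraic description restricts them. In this paper we study this question for the dimensions of faces in Hyperbolic Programming, which includes Second-Order Cone Programming and Semidefinite Programming.

A homogeneous polynomial $p$ on a finite-dimensional real vector space $E$ is \emph{hyperbolic} with respect to $e\in E$ if $p(e)\neq0$ and $t\mapsto p(te-x)$ has only real zeros for every $x\in E$. The points $x$ for which all these zeros are nonnegative form a closed convex cone \cite{Garding}, the \emph{hyperbolicity cone} of $p$. The degree of $p$ is the basic measure of complexity here, since it is the parameter of the self-concordant barrier $-\log |p|$ \cite{Guler}. A \emph{spectrahedron of size $m$} is a set $\{x : A(x)\succeq0\}$, where $A$ is an affine map into the real symmetric $m$-by-$m$ matrices. Its affine images are \emph{spectrahedral shadows of size $m$}.

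The \emph{facial dimension signature} of a convex set is the set $I$ of dimensions of its nonempty faces. A nonempty closed convex set is the direct sum of a subspace and a set with an extreme point, so we only consider signatures with $0\in I$. We write $n=\max I$ and assume $n\geq1$. The \emph{codimension} of a face $F$ is $n-\dim F$, and the \emph{top gap} of $I$ is the least codimension of a proper face, $n-\max (I\setminus\{n\})$. By $\deg I$ we denote the least degree of a hyperbolic polynomial whose cone has an affine section with signature $I$.

Roshchina, Sang and Yost \cite{RSY} proved that every signature belongs to a compact convex set. Roshchina and Tun\c{c}el \cite{RT} realised every $I$ by $|I|-1$ convex quadratic inequalities. In the worst case, their construction has degree of order $n$ and gives a matrix inequality of size of order $n^2$. For the complete signature $\{0,1,\dots,n\}$ they showed that the optimal number of quadratic inequalities is logarithmic in $n$. In \cite[Section~4.2]{RT} they asked for the sizes of optimal realisations by spectrahedra, by hyperbolicity cones and by spectrahedral shadows. Two of their questions on polars have since been answered by Ma and Sun \cite{MaSun}. Optimal matrix sizes are known for the Euclidean ball \cite{Kummer,LiShu}. As for the degree, it is known to bound the length of chains of faces \cite{Renegar,Saunderson}, but this does not limit the number of different dimensions that faces can have.

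Our first main result is that the degree can be taken almost bounded. Let $\log^* x$ be the number of times that $\log_2$ has to be applied to $x$ to obtain a value at most $1$.

\begin{theorem}[Almost bounded degree suffices]\label{thm:upper}
Let $I$ be a signature with maximum $n$ and top gap $g$. There is a compact spectrahedron $S\subseteq\R^n$ with signature $I$ which is an affine section of the hyperbolicity cone of a polynomial of degree at most
\[
2(\log^* n-\log^* g)+18 .
\]
The degree can be taken to be at most $4$ if $g\geq |I|-2$, or if $g>\ell(\ell+1)/2$, where $\ell=\lceil\log_2 n\rceil$.
\end{theorem}

For instance, the signatures of the real and the complex positive semidefinite cones of every order (the triangular numbers and the squares, see \cite[Section~4.1]{RT}) are realised by quartics. The proof also shows that degree $18$ is enough for all signatures with $n\leq 2^{90000}$. One might therefore expect some fixed degree to be enough for all $n$. Our second main result says that the iterated logarithm is necessary, and so is the factor $2$.

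\begin{theorem}[Bounded degree does not]\label{thm:lower}
Let $1\leq g\leq n$ be integers, and let $S$ be an $n$-dimensional affine section of the hyperbolicity cone of a polynomial of degree $d$. Suppose that for every integer $c$ with $g\leq c\leq n/2$, some face of $S$ has codimension in $[c,2c]$. Then
\[
d\geq 2(\log^* n-\log^* g)-10 .
\]
\end{theorem}

The set $S$ is not assumed to be a spectrahedron here. Applying Theorem~\ref{thm:lower} to the signature $\{0,\dots,n-g\}\cup\{n\}$, we obtain the worst-case degree up to an absolute additive constant.

\begin{corollary}\label{cor:main}
The largest value of $\deg I$ over the signatures with maximum $n$ and top gap $g$ is $2(\log^* n-\log^* g)+O(1)$. Moreover,
\[
2\log^* n-10\ \leq\ \deg\{0,1,\dots,n\}\ \leq\ \max_{I:\,\max I=n}\deg I\ \leq\ 2\log^* n+18 .
\]
\end{corollary}

The worst case is also the typical case. A uniformly random signature with maximum $n\geq16$ violates the hypothesis of Theorem~\ref{thm:lower} for $g=16$ with probability at most $\sum_{c\geq16}2^{-c-1}=2^{-16}$. In all other cases $\deg I\geq2\log^* n-16$.

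Our last result concerns the other two questions of \cite[Section~4.2]{RT}. Up to constant factors, it answers one in the worst case and the other for every signature.

\begin{theorem}\label{thm:size}
Let $I$ be a signature with maximum $n$.
\begin{enumerate}
\item $I$ is realised by a compact spectrahedron of size $n+2|I|-3<3n$. Every spectrahedron with signature $\{0,n\}$ has size at least $n$.
\item $I$ is realised by a compact spectrahedral shadow of size $O(\sqrt n)$, with an absolute implied constant. Every spectrahedral shadow with signature $I$ has size at least $\sqrt{2n}-1$.
\end{enumerate}
\end{theorem}

In Section~\ref{sec:upper} we describe our main construction and prove Theorem~\ref{thm:upper}. In Section~\ref{sec:lower} we bound the length of chains of intersections of spans of faces, and deduce Theorem~\ref{thm:lower}. Theorem~\ref{thm:size} is proved in Section~\ref{sec:size}, and Section~\ref{sec:open} lists some open problems.

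\section{Realisations of low degree}\label{sec:upper}

\subsection{Construction}\label{sec:construction}

To see the idea, intersect the ball $\|z\|^2+\|y\|^2\leq2$ with the cylinder $\|z\|\leq1$. Above each unit vector $z$ there is a face, on which $y$ is free. Now choose a vector-valued map $\beta$, linear in $z$ and affine in $y$, and for a small $\varepsilon>0$ add the constraint
\[
(1-\|z\|^2)(2-\|z\|^2-\|y\|^2)\geq\varepsilon^2\|\beta(z,y)\|^2 .
\]
The face above $z$ shrinks to its part on which $\beta(z,y)=0$. We will see that the set remains convex, and that all other boundary points are extreme. For example, if $z\in\R^2$, $y\in\R^4$ and $\beta=(z_1y_1,\,z_2y_1,\,z_2y_2,\,z_2y_3)$, then the signature is $\{0,1,3,6\}$. The degree is four however many components $\beta$ has, and a short vector $z$ can control an exponentially longer vector $y$. In the general construction the pair $(z,y)$ in turn controls a third block of variables, and so on.

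Let $\Sigma\subseteq\{0,\dots,N-1\}$. A \emph{selector} for $\Sigma$ is a map $\beta:\R^k\times\R^N\to\R^M$, linear in the first argument and affine in the second, such that $\Sigma$ is exactly the set of codimensions of the nonempty affine spaces among
\[
Y(z):=\{y\in\R^N:\beta(z,y)=0\},\qquad z\neq0 .
\]

Let $I$ have maximum $n$ and top gap $g$, and fix integers $g=n_1<n_2<\dots<n_H=n$. For $x\in\R^n$ put
\[
\pi_hx:=(x_1,\dots,x_{n_h}),\qquad q_h(x):=h-\|\pi_hx\|^2 .
\]
For $h<H$ put $\rho_hx:=(x_{n_h+1},\dots,x_{n_{h+1}})$, and suppose that $\beta_h:\R^{n_h}\times\R^{n_{h+1}-n_h}\to\R^M$ is a selector for
\[
\Sigma_h:=\{c-n_h\,:\,n-c\in I,\ n_h\leq c<n_{h+1}\}.
\]
Adding zero components, we may use the same $M\geq1$ for all $h$. We write $Y_h(z)$ for the affine spaces of $\beta_h$, and $b_h(x):=\beta_h(\pi_hx,\rho_hx)$. Define
\begin{equation}\label{eq:S}
T(x):=\begin{pmatrix}
q_1&\varepsilon\|b_1\|&&\\
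\varepsilon\|b_1\|&q_2&\ddots&\\
&\ddots&\ddots&\varepsilon\|b_{H-1}\|\\
&&\varepsilon\|b_{H-1}\|&q_H
\end{pmatrix},
\qquad S:=\{x\in\R^n:T(x)\succeq0\}.
\end{equation}
Let $T_{\leq h}$ be the leading $h$-by-$h$ block of $T$, and let $T_{>h}$ be the complementary principal block. Note that $T_{\leq h}(x)$ depends only on $\pi_hx$, and equals $\Diag(1,\dots,h)$ when $\pi_hx=0$.

\subsection{Selectors, convexity and faces}\label{sec:facts}

For a point $x$ of a convex set $C$ let
\[
L(x,C):=\{u\,:\,x\pm\delta u\in C\text{ for some }\delta>0\}.
\]
This is the linear subspace parallel to the face of $C$ that contains $x$ in its relative interior (see \cite[Section~18]{Rockafellar}). Hence the signature of $C$ is $\{\dim L(x,C):x\in C\}$. Clearly $L(x,C\cap C')=L(x,C)\cap L(x,C')$.

We will also use \emph{binary partitions}. A set of $R<2^j$ elements can be split into possibly empty groups $G_1,\dots,G_j$, with $|G_i|\leq2^{i-1}$, so that every integer in $[0,R]$ is the total size of some of the groups. It suffices to fill the groups to capacity in order.

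\begin{lemma}\label{lem:selector}
A set $\Sigma\subseteq\{0,\dots,N-1\}$ has a selector on $\R^k\times\R^N$ if $k\geq|\Sigma|$, or if $N\leq2^J$ and $k>J(J+1)/2$ for some integer $J\geq0$.
\end{lemma}

\begin{proof}
We describe $\beta$ by listing the equations $\beta=0$. In the first case, label $|\Sigma|$ of the coordinates of $z$ by the elements of $\Sigma$. Require that the other coordinates vanish, and that $z_sy_l=0$ for $s\in\Sigma$ and $1\leq l\leq s$. A nonempty $Y(z)$ then has codimension $\max\{s:z_s\neq0\}$.

In the second case, split $z$ into a scalar $z_*$, blocks $z^j=(z^j_0,\dots,z^j_j)$ for $0\leq j<J$, and remaining coordinates, which we require to vanish. If $0\notin\Sigma$, require $z_*=0$. Let $\Sigma^j:=\Sigma\cap[2^j,2^{j+1})$. If $\Sigma^j$ is empty, require $z^j=0$.

If $\Sigma^j$ is nonempty, take a binary partition $G_1,\dots,G_j$ of $\{2^j+1,\dots,\max\Sigma^j\}$. For each $s\in\Sigma^j$ choose $v^s=(1,v^s_1,\dots,v^s_j)\in\{0,1\}^{j+1}$ with $\sum_{i\geq1} v^s_i|G_i|=s-2^j$. No two of these vectors are parallel. For $1\leq r\leq2^j$, let $P_r$ be a linear map on $\R^{j+1}$ with kernel $\R v^s$ if $s=2^j+r-1$ belongs to $\Sigma^j$, and the identity otherwise. Require
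\begin{equation}\label{eq:selector}
\begin{aligned}
(y_1+\dots+y_{2^j}-j-1)\,z^j&=0,\\
y_r\,P_rz^j&=0\qquad(1\leq r\leq2^j),\\
z^j_i\,y_l&=0\qquad(1\leq i\leq j,\ l\in G_i).
\end{aligned}
\end{equation}

Suppose that $z^j\neq0$ and $y\in Y(z)$. By the first equation, $y_r\neq0$ for some $r\leq2^j$. By the second, $z^j$ is a multiple of the corresponding $v^s$, and $r$ is unique. Thus exactly one of $y_1,\dots,y_{2^j}$ is nonzero, and it equals $j+1$. This cannot hold for two different values of $j$, so all other blocks $z^{j'}$ vanish.

Conversely, if $z^j$ is a nonzero multiple of $v^s$, then \eqref{eq:selector} prescribes the first $2^j$ coordinates of $y$, sets $s-2^j$ further coordinates to zero, and imposes nothing else. Hence the vectors $z$ with a nonzero block $z^j$ give exactly the positive codimensions in $\Sigma$. Finally, if $z_*$ is the only nonzero coordinate of $z$, then $Y(z)=\R^N$ when $0\in\Sigma$, and $Y(z)=\emptyset$ otherwise.
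\end{proof}

To prove that $S$ is convex, we unfold the path underlying $T$ into a tree. Exhibiting a polynomial as a factor of a determinant indexed by a tree is an idea of Godsil \cite{Godsil}. Related arguments were applied to hyperbolicity cones in \cite{Branden,Amini}.

\begin{lemma}\label{lem:convex}
For all sufficiently small $\varepsilon>0$, the set $S$ in \eqref{eq:S} is a compact spectrahedron with $0$ in its interior, and is an affine section of the hyperbolicity cone of a polynomial of degree $2H$.
\end{lemma}

\begin{proof}
Consider the words of length less than $H$ in the alphabet $\{1,\dots,M\}$, and say that a word of length $h-1$ has level $h$. Define a symmetric matrix $Q(x)$ indexed by these words as follows. For a word $w$ of level $h$, put $Q(x)_{w,w}=q_h(x)$. If $h<H$ and $a$ is a letter, put $Q(x)_{w,wa}=Q(x)_{wa,w}=\varepsilon\, b_h(x)_a$. All other entries are zero.

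Identify the coordinates of level $h$ with $(\R^M)^{\otimes(h-1)}$. The block of $Q(x)$ from level $h$ to level $h+1$ is then $v\mapsto\varepsilon\, v\otimes b_h(x)$. For a fixed $x$, choose orthogonal maps $O_h$ that send $b_h(x)$ to $\|b_h(x)\|e_1$, and apply $O_1\otimes\dots\otimes O_{h-1}$ on level $h$. In the new basis the tree of words splits into the paths $w,w1,w11,\dots$, where $w$ is empty or does not end in $1$. Therefore
\begin{equation}\label{eq:split}
Q(x)\ \cong\ T(x)\oplus(\text{copies of the blocks }T_{>h}(x),\ 1\leq h<H),
\end{equation}
by an orthogonal change of basis that preserves levels. The numbers of copies do not depend on $x$. In particular, $Q(x)$ is positive semidefinite, or definite, exactly when $T(x)$ is.

Define a matrix $Z(x)$, linear in $x$, by $Z(x)v=(\xi_w)_w$, where $\xi_w=v_w\,\pi_hx$ for $w$ of level $h$. The terms of $v^\top Q(x)v$ of degree two in $x$ are of two kinds. The diagonal contributes $-\sum_w\|\xi_w\|^2$. The entry $(w,wa)$ contributes $\varepsilon$ times a fixed bilinear form in $v_w\pi_hx$ and $v_{wa}\rho_hx$, and hence in $\xi_w$ and $\xi_{wa}$. Consequently,
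\begin{equation}\label{eq:concave}
Q(x)=Q_0(x)-Z(x)^\top WZ(x),\qquad W=\Id-\varepsilon G,
\end{equation}
where $Q_0$ is affine and $G$ is a symmetric matrix independent of $x$ and $\varepsilon$. Take $\varepsilon$ so small that $W\succ0$. By Schur complements, $S$ is the spectrahedron defined by
\[
A(x):=\begin{pmatrix}Q_0(x)&Z(x)^\top\\ Z(x)&W^{-1}\end{pmatrix}.
\]
We have $A(0)\succ0$, and $S$ is bounded because $q_H\geq0$ on $S$.

The determinants $\Delta_h=\det T_{\leq h}$ satisfy $\Delta_0=1$, $\Delta_1=q_1$ and
\[
\Delta_h=q_h\Delta_{h-1}-\varepsilon^2\|b_{h-1}\|^2\Delta_{h-2}.
\]
So $\Delta:=\det T$ is a polynomial of degree at most $2H$, and in the same way each $\det T_{>h}$ is a polynomial. By \eqref{eq:split}, $\Delta$ divides $\det Q$, which is a constant multiple of $\det A$. Since $A(0)\succ0$, the polynomial $s\mapsto\Delta(sx)$ has only real zeros for every $x$. Hence $p(x_0,x):=x_0^{2H}\Delta(x/x_0)$ is hyperbolic with respect to $(1,0)$.

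A point $(1,x)$ lies in the cone of $p$ if and only if $\Delta(sx)\neq0$ for all $s\in[0,1)$. By continuity, this says that $T(sx)\succ0$, or equivalently $A(sx)\succ0$, for all these $s$. As $A$ is affine, this holds if and only if $x\in S$.
\end{proof}

If $x\in S$ and $T(x)$ is nonsingular, then $x$ is an interior point of $S$. Otherwise, the \emph{level} of $x$ is the largest $h$ such that some vector in $\ker T(x)$ has a nonzero $h$th entry.

\begin{lemma}\label{lem:faces}
Let $\varepsilon$ be as in the proof of Lemma~\ref{lem:convex}, and let $x\in S$ have level $h$. If $h=H$, then $x$ is an extreme point. If $h<H$, then $\pi_hx\neq0$, the space $Y_h(\pi_hx)$ is nonempty, and
\[
\codim L(x,S)=n_h+\codim Y_h(\pi_hx).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:split}, some $v\in\ker Q(x)$ vanishes on all levels above $h$ and has $v_w\neq0$ for a word $w$ of level $h$. Suppose that $x\pm u\in S$. By \eqref{eq:concave}, the function $t\mapsto v^\top Q(x+tu)v$ is a concave quadratic. It is nonnegative on $[-1,1]$ and zero at $0$, so it vanishes identically. Hence $Z(u)v=0$, and in particular $\pi_hu=0$. This settles the case $h=H$.

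Let $h<H$. For $|t|\leq1$ the matrix $Q(x+tu)$ is positive semidefinite, so $Q(x+tu)v=0$. The entry of this vector at $wa$ is $\varepsilon v_w\,b_h(x+tu)_a$. Therefore $x$ and $x\pm u$ belong to the affine space
\[
\mathcal A:=\{x'\in\R^n\,:\,\pi_hx'=\pi_hx,\ \rho_hx'\in Y_h(\pi_hx)\}.
\]
Conversely, for $x'\in\mathcal A$ we have $T(x')=T_{\leq h}(x)\oplus T_{>h}(x')$. The block $T_{>h}(x)$ is positive definite by the maximality of $h$, so $S$ contains a neighbourhood of $x$ in $\mathcal A$. Thus $L(x,S)=\mathcal A-x$. Finally, $T_{\leq h}(x)$ is singular, so $\pi_hx\neq0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Suppose first that integers $n_h$ and selectors $\beta_h$ as in Section~\ref{sec:construction} are given. We show that $I$ is realised in degree $2H$.

For each $h<H$ and $s\in\Sigma_h$, choose $z\neq0$ such that $Y_h(z)$ is nonempty and has codimension $s$, and choose $y\in Y_h(z)$. A selector remains a selector after invertible linear changes of its two arguments. We may therefore assume that each of the finitely many pairs chosen for $h$ satisfies
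\begin{equation}\label{eq:witness}
\|z\|^2=h+\tfrac12,\qquad z_1^2+\dots+z_{n_h-1}^2\leq\tfrac12,\qquad\|y\|^2\leq\tfrac14 .
\end{equation}
Indeed, take as the last coordinate on $\R^{n_h}$ a functional that vanishes at none of the chosen vectors $z$, and shrink the other coordinates of $z$ and all coordinates of $y$. Then rescale each chosen $z$, which does not change $Y_h(z)$.

Let $\varepsilon$ be small. The set $S$ is compact and has interior points, so its signature contains $0$ and $n$. By Lemma~\ref{lem:faces}, its signature is contained in $I$. Every other element of $I$ has the form $n-(n_h+s)$ with $h<H$ and $s\in\Sigma_h$. Take the corresponding pair $(z,y)$, and let $x(t)=(tz,y,0)\in\R^n$ for $t\in[0,1]$.

On this segment $b_h=0$, so $T=T_{\leq h}\oplus T_{>h}$. By \eqref{eq:witness} we also have $q_j\geq\frac14$ for all $j\neq h$. Hence for small $\varepsilon$ the blocks $T_{\leq h-1}$ and $T_{>h}$ are positive definite on the whole segment. Since there are finitely many segments, one $\varepsilon$ works for all of them. The block $T_{\leq h}$ is positive definite at $t=0$ and has the diagonal entry $-\frac12$ at $t=1$. Let $t_*>0$ be the first value at which it is singular. Then $x(t_*)\in S$, and this point has level $h$. By Lemma~\ref{lem:faces}, its face has codimension $n_h+s$. Thus $S$ has signature $I$.

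It remains to choose the integers $n_h$. If $g=n$, take $H=1$. Otherwise, under either of the conditions in the last sentence of the theorem, Lemma~\ref{lem:selector} allows us to take $H=2$, because then $|\Sigma_1|=|I|-2$ and $n-g\leq2^\ell$.

In general, let $J(k)$ be the largest integer $J\geq0$ with $J(J+1)/2<k$, and define
\[
m_1=g,\qquad m_{h+1}=m_h+2^{J(m_h)} .
\]
Let $H$ be the first index with $m_H\geq n$, and put $n_h=\min\{m_h,n\}$. The selectors exist by Lemma~\ref{lem:selector}. Each $m_h$ increases with $g$. For $g=1$ the sequence begins
\[
1,\ 2,\ 4,\ 8,\ 16,\ 48,\ 560,\ 560+2^{32},
\]
and $m_9>2^{90000}$. Put $a_h=\sqrt{m_h}/2$. Since $J(k)>\sqrt{2k}-2$, we have
\[
a_{h+1}\geq2^{\sqrt2\,a_h-2}\geq2^{a_h}\qquad\text{whenever }a_h\geq5 .
\]
As $a_7>11$, we get $a_8\geq2^{11}$. If $g>2^{11}$, then $a_1\geq5$ and $a_3\geq2^{2^{a_1}}\geq4a_1^2=g$. So $a_8\geq g$ in all cases, and $\log^* a_{8+i}\geq\log^* g+i$ for all $i\geq0$. For $i=\log^* n-\log^* g+1$ this gives $m_{8+i}\geq a_{8+i}>n$. Hence $H\leq\log^* n-\log^* g+9$.
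\end{proof}

\section{Lower bounds}\label{sec:lower}

Throughout this section $p$ is hyperbolic of degree $d$ with respect to $e\in E$, and $K$ is its cone. Two faces may have no common point except the origin, but if their codimensions are small, then their spans have a large intersection. We follow the order of vanishing of $p$ along such intersections, at points that need not belong to $K$.

\subsection{Facts about localisations}

Let $\varphi$ be a nonzero polynomial on $E$. Its \emph{localisation} $\varphi_y$ at $y\in E$ is the nonzero homogeneous part of lowest degree of $x\mapsto\varphi(y+x)$, and $\ord_y\varphi:=\deg\varphi_y$. We say that $\varphi$ is \emph{invariant} under $a\in E$ if the directional derivative $D_a\varphi$ is zero. In that case all localisations of $\varphi$ are invariant under $a$ as well.

We use the Helton--Vinnikov theorem \cite{HV}, in the form given in \cite{LPR}: if $p(e)=1$, then for all $x,y\in E$ there are real symmetric $d$-by-$d$ matrices $X,Y$ such that
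\begin{equation}\label{eq:HV}
p(\alpha e+sx+ty)=\det(\alpha\Id+sX+tY)\qquad\text{for all }\alpha,s,t\in\R .
\end{equation}
The first part of the next lemma is classical \cite{ABG}. For the relation between faces and orders of vanishing within $K$, see \cite{Renegar}.

\begin{lemma}\label{lem:local}
Let $y\in E$ and $f\in K$.
\begin{enumerate}
\item $\ord_yp$ is the order of vanishing of $s\mapsto p(y+se)$ at $0$. The polynomial $p_y$ is hyperbolic with respect to $e$, and its cone contains $K$.
\item $\ord_fp_y\leq\ord_fp$, with equality if and only if $y\in L(f,K)$.
\item If $y\in L(f,K)$, then $(p_y)_f$ is a nonzero scalar multiple of $p_f$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $p(e)=1$. Let $\mu$ be the order of vanishing of $s\mapsto p(y+se)$ at $0$. Given $x\in E$, take $X,Y$ as in \eqref{eq:HV}, and let $X'$ be the compression of $X$ to the $\mu$-dimensional space $\ker Y$. Then
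\[
p\bigl(y+s(x+\alpha e)\bigr)=\kappa\,s^\mu\det(X'+\alpha\Id)+O(s^{\mu+1}),
\]
where $\kappa\neq0$ is the product of the nonzero eigenvalues of $Y$. Thus $\ord_yp=\mu$ and $p_y(x+\alpha e)=\kappa\det(X'+\alpha\Id)$. Since $x\in K$ implies $X\succeq0$, this proves (i).

Now take $x=f$, so that $X\succeq0$. By (i), applied to $p$ and to $p_y$,
\[
\ord_fp=\dim\ker X,\qquad\ord_fp_y=\dim\ker X'=\dim(\ker X\cap\ker Y).
\]
These numbers are equal if and only if $\ker X\subseteq\ker Y$. This holds if and only if $X\pm\delta Y\succeq0$ for some $\delta>0$, that is, $y\in L(f,K)$. This proves (ii).

For (iii), let $m=\dim\ker X$. On $(\ker X)^\perp$ the matrix $X$ is positive definite, so there $X$ and $Y$ can be diagonalised by a common congruence. As $\ker X\subseteq\ker Y$, we obtain real numbers $t_1,\dots,t_{d-m}$ such that
\[
\ord_{y+tf}p=\dim\ker(Y+tX)=m+|\{i:t_i=t\}|\qquad\text{for all }t\in\R .
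\]
Fix $u\in E$. The polynomial $t\mapsto\frac1{m!}D_u^mp(y+tf)$ is then divisible by $\prod_i(t-t_i)$. Its degree is at most $d-m$, and its coefficient of $t^{d-m}$ is $p_f(u)$. So it equals $p_f(u)\prod_i(t-t_i)$, and
\[
p\bigl(y+t(f+\delta u)\bigr)=\delta^m\,p_f(u)\,t^m\prod_i(t-t_i)+(\text{terms divisible by }\delta^{m+1}).
\]
Exactly $\mu-m$ of the $t_i$ are zero. Taking the coefficient of $t^\mu$, we find that $p_y(f+\delta u)=\kappa'\delta^mp_f(u)+O(\delta^{m+1})$, where $\kappa'\neq0$ does not depend on $u$.
\end{proof}

\begin{lemma}\label{lem:invariant}
Let $\varphi$ be a nonzero homogeneous polynomial on $E$.
\begin{enumerate}
\item If $\varphi$ has order at least $\mu$ at every point of a subspace $\Lambda$, and order exactly $\mu$ at $y\in\Lambda$, then $\varphi_y$ is invariant under $\Lambda$.
\item If $\ord_a\varphi=\deg\varphi$, then $\varphi$ is invariant under $a$. If $\ord_a\varphi=\deg\varphi-1$, then $\varphi_a=D_a\varphi$.
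\end{enumerate}
\end{lemma}

\begin{proof}
For $a\in\Lambda$ and $x\in E$, Taylor expansion at $y+sa$ gives
\[
\varphi(y+sa+sx)=\frac{s^\mu}{\mu!}D_x^\mu\varphi(y+sa)+O(s^{\mu+1})=s^\mu\varphi_y(x)+O(s^{\mu+1}).
\]
Hence $\varphi_y(a+x)=\varphi_y(x)$, which is (i). For (ii), note that the homogeneous parts of $x\mapsto\varphi(a+x)$ of degrees $\deg\varphi$ and $\deg\varphi-1$ are $\varphi$ and $D_a\varphi$.
\end{proof}

\subsection{Intersections of spans of faces}

For a subspace $\Lambda\subseteq E$ let $\mu(\Lambda):=\min_{y\in\Lambda}\ord_yp$. The minimum is attained on a nonempty relatively open subset of $\Lambda$. It is at most $d$, and it cannot decrease when $\Lambda$ shrinks. The next lemma is the key step: as we intersect $\Lambda$ with spans of faces, $\mu$ has to grow by two within a number of steps that is polynomial in the initial codimension.

\begin{lemma}\label{lem:chain}
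Let $\Lambda_0\supsetneq\Lambda_1\supsetneq\dots\supsetneq\Lambda_N$ be subspaces of $E$ such that $\Lambda_j=\Lambda_{j-1}\cap L(f_j,K)$ for some points $f_j\in K$. Put $k=\codim\Lambda_0$ and $\mu=\mu(\Lambda_0)$. If $\mu(\Lambda_N)\leq\mu+1$, then
\[
N<4(k+1)^{\mu+1}.
\]
\end{lemma}

\begin{proof}
Let $m_j=\ord_{f_j}p$. Call a family of nonzero polynomials $\psi_j$, indexed by a subset of $\{1,\dots,N\}$, \emph{triangular} if
\[
\ord_{f_j}\psi_j<m_j\qquad\text{and}\qquad\ord_{f_i}\psi_j\geq m_i\quad\text{for all }i<j .
\]
Vanishing at $f_i$ to order at least $m_i$ is a linear condition, so no member of such a family is a combination of later members. A triangular family is therefore linearly independent. (This is the usual triangular criterion of extremal combinatorics, as in \cite{Frankl}.) In particular, a triangular family of forms of degree $\nu$, all invariant under one subspace of codimension at most $l$, where $l\geq1$, has at most $l^\nu$ members.

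Choose $y_j\in\Lambda_{j-1}\setminus\Lambda_j$ with $\ord_{y_j}p=\mu(\Lambda_{j-1})$, and let $\varphi_j:=p_{y_j}$. Each $\varphi_j$ has degree $\mu$ or $\mu+1$. We have $y_j\notin L(f_j,K)$, and $y_j\in L(f_i,K)$ for $i<j$. By Lemma~\ref{lem:local}, the family $(\varphi_j)$ is triangular, and
\begin{equation}\label{eq:same}
(\varphi_j)_{f_i}\text{ is a nonzero multiple of }p_{f_i}\qquad\text{for }i<j .
\end{equation}
The forms $\varphi_j$ of degree $\mu$ are invariant under $\Lambda_0$ by Lemma~\ref{lem:invariant}(i). So there are at most $(k+1)^\mu$ of them.

Suppose now that $\deg\varphi_j=\mu+1$, and let $a\in\Lambda_0$. Since $y_j+sa\in\Lambda_0$ for all $s$, the polynomial $p(y_j+sa+s\alpha e)$ is divisible by $\alpha^\mu$. Taking the coefficient of $s^{\mu+1}$, we obtain
\[
\varphi_j(a+\alpha e)=\varphi_j(e)\,\alpha^\mu\bigl(\alpha+\lambda_j(a)\bigr)
\]
for a linear functional $\lambda_j$ on $\Lambda_0$. By Lemma~\ref{lem:local}(i), applied to $\varphi_j$, the order of $\varphi_j$ at $a$ is $\mu$ if $\lambda_j(a)\neq0$, and $\mu+1$ otherwise. By Lemma~\ref{lem:invariant}(ii), $\varphi_j$ is invariant under $\ker\lambda_j$.

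Let $i_0$ be the first index for which $p_{f_{i_0}}$ is not invariant under $\Lambda_0$, or put $i_0=N$ if there is no such index. Every $j$ with $\deg\varphi_j=\mu+1$ falls under one of three cases.

\emph{Case 1: $\lambda_j=0$.} These forms are invariant under $\Lambda_0$. There are at most $k^{\mu+1}$ of them (none if $k=0$, since their degree is positive).

\emph{Case 2: $j>i_0$.} Let $\Lambda'$ be the space of vectors in $\Lambda_0$ under which $p_{f_{i_0}}$ is invariant. By \eqref{eq:same}, we have $\ker\lambda_j\subseteq\Lambda'\neq\Lambda_0$. Hence $\ker\lambda_j=\Lambda'$, and this space has codimension $k+1$ in $E$. It does not depend on $j$, so there are at most $(k+1)^{\mu+1}$ such indices.

\emph{Case 3: $j\leq i_0$ and $\lambda_j\neq0$.} Choose $a_j\in\Lambda_0$ with $\lambda_j(a_j)\neq0$, and let $\psi_j:=(\varphi_j)_{a_j}$. By Lemma~\ref{lem:invariant}, $\psi_j=D_{a_j}\varphi_j$, and this form of degree $\mu$ is invariant under $\Lambda_0$. We check that the family $(\psi_j)$ is triangular. The cone of $\varphi_j$ contains $f_j$, so Lemma~\ref{lem:local}(ii), applied to $\varphi_j$, gives
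\[
\ord_{f_j}\psi_j\leq\ord_{f_j}\varphi_j<m_j .
\]
If $i<j$, then $i<i_0$, so $D_{a_j}p_{f_i}=0$. By \eqref{eq:same}, $D_{a_j}$ annihilates the lowest term of the expansion of $\varphi_j$ at $f_i$, which has degree $m_i$. Hence $\ord_{f_i}\psi_j\geq m_i$. So there are at most $(k+1)^\mu$ indices in this case.

Altogether, $N\leq2(k+1)^\mu+k^{\mu+1}+(k+1)^{\mu+1}<4(k+1)^{\mu+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Write $S=K\cap\mathcal A$, where $\mathcal A$ is the affine hull of $S$. Restricting $p$, we may assume that $E$ is spanned by $\mathcal A$ and $e$. The subspace $\Lambda_0$ parallel to $\mathcal A$ then has codimension at most $2$, and $L(f,S)=\Lambda_0\cap L(f,K)$ for $f\in S$.

Let $N$ be the number of integers $j\geq1$ with $4^{j-1}g\leq n/2$, so that $n<2\cdot4^Ng$. For $1\leq j\leq N$ choose $f_j$ in the relative interior of a face of $S$ with codimension $c_j\in[4^{j-1}g,\,2\cdot4^{j-1}g]$, and put $\Lambda_j=\Lambda_{j-1}\cap L(f_j,K)$. The codimension of $\Lambda_j$ in $\Lambda_0$ is at least $c_j$ and at most $c_1+\dots+c_j<4^jg$. Hence the chain $(\Lambda_j)$ is strictly decreasing, and the codimensions in $E$ satisfy
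\[
\codim\Lambda_j+1\leq3\cdot4^jg\qquad(0\leq j\leq N).
\]
Define
\[
j_0=0,\qquad k_i=3\cdot4^{j_i}g,\qquad j_{i+1}=j_i+4k_i^{2i+2}.
\]
We claim that $\mu(\Lambda_{j_i})\geq2i$ whenever $j_i\leq N$. This is clear for $i=0$. Suppose that it holds for $i$ and fails for $i+1$. Then $j_{i+1}\leq N$ and
\[
2i\leq\mu(\Lambda_{j_i})\leq\mu(\Lambda_{j_{i+1}})\leq2i+1 .
\]
Lemma~\ref{lem:chain}, applied to the chain from $\Lambda_{j_i}$ to $\Lambda_{j_{i+1}}$, gives $j_{i+1}-j_i<4k_i^{2i+2}$, a contradiction.

Let $r=\lfloor d/2\rfloor+1$. Since $2r>d$, the claim gives $j_r>N$, and so $n<k_r$. To estimate $k_r$, put $w_i=k_i^{2i+6}$. We have $\log_2k_{i+1}=\log_2k_i+8k_i^{2i+2}\leq9k_i^{2i+2}$. Also $k_i\geq3\cdot4^i$, so $k_i^4\geq9(2i+8)$. Therefore
\[
\log_2w_{i+1}\leq9(2i+8)\,k_i^{2i+2}\leq w_i .
\]
Finally, $w_0=(3g)^6\leq2^{2^{2^{2^g}}}$, so $\log^* w_0\leq\log^* g+4$. We conclude that
\[
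\log^* n\leq\log^* w_r\leq r+\log^* g+4\leq\frac d2+\log^* g+5 .\qedhere
\]
\end{proof}

\section{Realisations of small size}\label{sec:size}

\subsection{Spectrahedra}

For a point $x$ of a spectrahedron $S$ defined by $A$, the space $L(x,S)$ consists of those $u$ for which $A(x+u)-A(x)$ vanishes on $\ker A(x)$ \cite{RG}. We make the blocks that would represent nested cylinders share their rows, with a shift that prevents unwanted faces. The lower bound is a dimension count of the kind used by Li and Shu \cite{LiShu}.

\begin{proof}[Proof of Theorem~\ref{thm:size}(i)]
Let $c_1<\dots<c_r=n$ be the prescribed positive codimensions, where $r=|I|-1$. Let $X(x)$ be the $(n+r-1)$-by-$r$ matrix whose $h$th column has the entries $x_1,\dots,x_{c_h}$ in rows $h,\dots,c_h+h-1$, and zeros elsewhere. Let $S\subseteq\R^n$ be defined by
\[
A(x):=\begin{pmatrix}\Diag(1,\dots,r)&X(x)^\top\\ X(x)&\Id\end{pmatrix}\succeq0 .
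\]
The size is $n+2r-1=n+2|I|-3$. The origin is an interior point, and $\|x\|^2\leq r$ on $S$.

Let $x$ be a boundary point of $S$, and let $V\neq\{0\}$ be the kernel of $\Diag(1,\dots,r)-X(x)^\top X(x)$. The kernel of $A(x)$ consists of the vectors $(v,-X(x)v)$ with $v\in V$. So $u\in L(x,S)$ if and only if
\begin{equation}\label{eq:lmi}
X(u)v=0\quad\text{and}\quad X(u)^\top X(x)v=0\qquad\text{for all }v\in V .
\end{equation}
Let $h$ be the largest index with $v_h\neq0$ for some $v\in V$. We show that \eqref{eq:lmi} is equivalent to $u_1=\dots=u_{c_h}=0$. If $i$ is the largest index in $\{1,\dots,c_h\}$ with $u_i\neq0$, then entry $i+h-1$ of $X(u)v$ is $u_iv_h$, and \eqref{eq:lmi} fails. If there is no such index, then the first $h$ columns and the first $c_h+h$ rows of $X(u)$ vanish. For $v\in V$ the vector $X(x)v$ is supported on these rows, so \eqref{eq:lmi} holds.

Thus the face of $x$ has codimension $c_h$. Every $h$ occurs, because $x=\sqrt h\,e_{c_h}$ belongs to $S$ and has $V=\R e_h$. So $S$ has signature $I$.

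Now let a spectrahedron of size $m$ have signature $\{0,n\}$. Passing to its affine hull and removing the common kernel of the matrices, we may assume that it has an interior on which $A$ is positive definite. A unit vector lies in $\ker A(x)$ for at most one boundary point $x$, since the midpoint of two such points would be a boundary point that is not extreme. We obtain a semialgebraic map from a subset of the unit sphere of $\R^m$ onto the boundary, which has dimension $n-1$. Hence $m\geq n$.
\end{proof}

\subsection{Spectrahedral shadows}

We use the known fact that $\{(y,t)\in\R^N\times\R:\|y\|\leq t\}$ is a spectrahedral shadow of size at most $2\lceil\sqrt N\rceil$ (see \cite{Thomas,LiShu}). Indeed, arrange the entries of $y$, padded with zeros, in a square matrix $Y$. Then $\|y\|\leq t$ if and only if $\left(\begin{smallmatrix}t\Id&Y\\ Y^\top&U\end{smallmatrix}\right)\succeq0$ for some symmetric $U$ of trace $t$. The remaining task is to encode a signature, which carries $n-1$ bits, in $O(\sqrt n)$ constraints. We do this with a polytope, and then round off all unwanted faces.

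\begin{proof}[Proof of Theorem~\ref{thm:size}(ii)]
Let $a=\lceil\frac12\log_2n\rceil$, $k=2^{a+1}\leq4\sqrt n$ and $N=n-k-1$. If $N<1$, then $n$ is bounded and part (i) applies. Otherwise, take a binary partition $G_1,\dots,G_{2a}$ of $\{1,\dots,N\}$. For $u,v\in\{0,1\}^a$ let
\[
\wt(u,v):=\sum_{i=1}^a\bigl(u_i|G_i|+v_i|G_{a+i}|\bigr).
\]
Let $P\subseteq\R^k$ be the polytope of pairs $z=(\alpha,\gamma)$ of probability vectors, each indexed by $\{0,1\}^a$, such that
\[
\alpha_u+\sum_{v:\,\wt(u,v)\notin I}\gamma_v\leq1\qquad\text{for all }u .
\]
The points of $P$ with $\|z\|^2=2$ are exactly the pairs $(e_u,e_v)$ with $\wt(u,v)\in I$. We call them \emph{marked}. Their weights form the set $I\cap[0,N]$, which contains $0$. For $1\leq i\leq a$ put $\ell_i(z)=\sum_uu_i\alpha_u$ and $\ell_{a+i}(z)=\sum_vv_i\gamma_v$. Write $x=(z,t,y)\in\R^k\times\R\times\R^N$, and for a large $R$ define
\begin{align*}
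\Gamma&:=\{(z,2,y)\,:\,z\in P,\ \|y_{G_i}\|\leq R\,\ell_i(z)\text{ for all }i\},\\
B&:=\{x\,:\,\|x\|\leq R,\ \|z\|^2+\theta(x)\leq t\},\qquad\theta(x):=\frac{\dist(x,\Gamma)^2}{2R^2-\|x\|^2}.
\end{align*}
The function $(\delta,\omega)\mapsto\delta^2/\omega$ is convex for $\delta\geq0$ and $\omega>0$. It increases with $\delta$, and it strictly decreases with $\omega$ when $\delta>0$. The distance is convex and the denominator is strictly concave. Hence $\theta$ is convex on the ball $\|x\|\leq R$, and the midpoint inequality is strict for every nondegenerate segment whose midpoint is outside $\Gamma$.

In particular, $B$ is compact and convex. The set $\Gamma$ contains $P\times\{2\}\times\{0\}$ for every $R$, so $\theta\to0$ uniformly on bounded sets as $R\to\infty$. Thus any given compact subset of $\{x:t>\|z\|^2\}$ lies in the interior of $B$ when $R$ is large.

We next find the faces of $B$. Let $\bar z=(e_u,e_v)$ be marked. The inequality $t\geq2\langle\bar z,z\rangle-2$ holds on $B$, with equality exactly when $z=\bar z$ and $x\in\Gamma$. It therefore exposes the face
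\[
F_{\bar z}=\{(\bar z,2,y)\,:\,\|y\|^2\leq R^2-6,\ y_{G_i}=0\text{ whenever }\ell_i(\bar z)=0\},
\]
which is a Euclidean ball of dimension $\wt(u,v)$. Conversely, let $x$ be a relative interior point of a proper face $F$ of positive dimension. Then $\|x\|<R$, so $\|z\|^2+\theta(x)=t$. The strict midpoint inequality forces $x\in\Gamma$. Hence $\|z\|^2=t=2$, the point $z$ is marked, and $x\in F_z$. So $F$ is a face of the ball $F_z$, and $F=F_z$. We have shown that the proper faces of $B$ have exactly the dimensions in $I\cap[0,N]$, and that $z$ is constant on each of them.

It remains to add the prescribed codimensions that are at most $k$. Let $n'$ be the largest of them. If $n'=0$, take $S=B$. Otherwise, part (i) gives a compact spectrahedron $C\subseteq\R^{n'}$ of size at most $3k$ whose faces have exactly these codimensions. After scaling, $C$ contains the ball of radius $2$ about the origin. Let $\widehat C=C\times\R^{n-n'}$, which constrains only the first $n'$ coordinates of $z$, and let $S=B\cap\widehat C$.

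If $x\in S$ is on the boundary of $B$, then $L(x,S)=L(x,B)$, because $z$ is constant on proper faces of $B$. If $x$ is interior to $B$, then $L(x,S)=L(x,\widehat C)$. So the signature of $S$ is contained in $I$. Every $F_z$ lies in $\widehat C$, and for large $R$ every point of $C$ is the projection of an interior point of $B$. So the signature of $S$ is $I$.

A point $x$ belongs to $B$ if and only if there are $x'\in\Gamma$, $\sigma\leq t$ and $\omega\geq0$ with
\[
\|x\|\leq R,\qquad\|z\|^2\leq\sigma,\qquad\|x\|^2\leq2R^2-\omega,\qquad\|x-x'\|^2\leq\omega(t-\sigma).
\]
These are four second-order cone constraints of dimension at most $n+2$. The set $\Gamma$ is defined by $O(k)$ linear constraints and one second-order cone constraint for each $G_i$, where $|G_i|\leq2^{i-1}$. Hence $S$ is a spectrahedral shadow of size $O\bigl(\sqrt n+k+\sum_{i\leq2a}2^{i/2}\bigr)=O(\sqrt n)$.

For the lower bound, let a shadow with signature $I$ be the image of $\{w:A(w)\succeq0\}$ under an affine map $\phi$, where $A$ has size $m$. The shadow has an extreme point, so $\phi$ is constant along every direction along which $A$ is constant. Thus $\phi$ factors affinely through $A$, and $n\leq m(m+1)/2$.
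\end{proof}

\section{Conclusions and open problems}\label{sec:open}

Realising all signatures in dimension $n$ takes hyperbolic degree $2\log^* n+O(1)$, spectrahedra of size $\Theta(n)$, and spectrahedral shadows of size $\Theta(\sqrt n)$. Our examples of low degree are spectrahedra, while the lower bound covers all hyperbolicity cones. So allowing non-spectrahedral cones lowers the worst-case degree by at most an additive constant. We have not optimised the constants $10$ and $18$. Several finer questions remain.

\renewcommand{\theenumi}{\arabic{enumi}}
\renewcommand{\labelenumi}{\theenumi.}

\begin{enumerate}
\item Is there a combinatorial formula that gives $\deg I$ up to a constant factor for every $I$? Theorems~\ref{thm:upper} and~\ref{thm:lower} match when the prescribed codimensions meet every interval $[c,2c]$ between the top gap and $n$, but not for all sparser signatures.

\item Which signatures are realised by hyperbolic cubics? For which $n$ does a signature with $\deg I>4$ first appear?

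\item What is the order of the smallest spectrahedron with a given signature? In the worst case, does size $n+O(1)$ suffice?

\item The matrices in Lemma~\ref{lem:convex} are much larger than those in Theorem~\ref{thm:size}(i). Can degree $O(\log^* n)$ and size $O(n)$ always be achieved by the same set?
\end{enumerate}

\end{document}
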